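# Adversarial Robustness: What fools you makes you bigger

Claude

*Autonomous unpublished manuscript*

## Abstract

Głuch and Urbanke showed that random counterexamples cut the cost of learning a class of VC-dimension $d$ to error $\epsilon$ from about $d/\epsilon$ samples to $d\cdot\mathrm{polylog}(1/\epsilon)$ queries. Their learner returns a model much larger than the class it learns. We prove that this is unavoidable, and we determine how large the model must be.

Given $M\ge d\log^{10}(1/\epsilon)$ queries, let $k=\log(1/\epsilon)/\log(M/d)$. In the worst case, the class of possible outputs needs VC-dimension $\Theta(dk\log k)$ as $k$ grows, until this saturates at $2^{\Theta(d)}$. So, before saturation, an exponential saving in samples costs a factor $\Theta(\log(1/\epsilon))$ in capacity, and a constant factor in capacity buys only a polynomial saving. The lower bound holds for every output class and does not restrict the queries.

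## 1 Introduction

Adversarial training uses the mistakes found by an attacker as data. Głuch and Urbanke (2021) measured the value of such data when the attacker samples from the error set of whichever classifier it is shown. They proved that $O(d\log^9(1/\epsilon))$ counterexamples suffice, exponentially fewer than the PAC bound.

The two sides of this separation differ in a second respect. Their PAC learner returns a member of the hypothesis class, while their counterexample learner returns a clipped vote of $O(\log^3(1/\epsilon))$ members. With ordinary samples, a larger model saves at most a logarithmic factor in the worst case. It is therefore natural to hope that the vote can be replaced by a model of the original size. We show that it cannot. The proof has three ingredients.

First: We build labelings that lie outside the hypothesis class but that a learner with few queries cannot tell apart from the ground truth. The learner is forced to approximate them.

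Second: We connect the negative and positive examples of each labeling by a sequence of intermediate layers. Any class that approximates all the labelings must separate two consecutive layers, and this requires recognizing many lines at once.

Third: A secret-sharing construction joins the layers without increasing the VC-dimension of the hypothesis class.

Together these give a lower bound that majority votes match up to a constant factor. The result has two limitations. The hard class is artificial and very large. Also, the matching learner keeps its final model small, but not the classifiers it shows to the attacker.

## 2 Models of learning and capacity

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. Classifiers take values in $\{-1,+1\}$. The classifier $f\oplus A$ is $f$ with its sign reversed on $A$. For odd $k$, $\mathrm{Maj}_k(\mathcal H)$ is the class of majority votes of $k$ members of $\mathcal H$, with repetitions allowed.

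The learner knows a class $\mathcal H$ on a feature space $X$. It does not know the ground truth $h\in\mathcal H$ or the distribution $\mathcal D$. The risk of $f$ is $R_{\mathcal D,h}(f)=\mathcal D(f\ne h)$. The upper bounds use the usual measurability conventions.

**Example oracle.** It returns $(x,h(x))$ with $x\sim\mathcal D$.

**Equivalence oracle (EQ).** Given any classifier $f$, it returns a fresh sample from $\mathcal D$ conditioned on $\{f\ne h\}$, or YES if this set has mass zero.

**Definition 1 (Learning by $\mathcal G$).** A randomized algorithm *EQ-learns $\mathcal H$ by $\mathcal G$ to error $\epsilon$ with $M$ queries* if, for every $h\in\mathcal H$ and every $\mathcal D$, it asks at most $M$ equivalence queries and returns a member of $\mathcal G$ whose risk is at most $\epsilon$ with probability at least $2/3$.

**Definition 2 (Capacity).** Let $\mathrm{cap}(d,\epsilon,M)$ be the least $D$ such that every class of VC-dimension at most $d$ can be EQ-learned to error $\epsilon$ with $M$ queries by some class of VC-dimension at most $D$.

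The class $\mathcal G$ may depend on $\mathcal H$, $\epsilon$ and $M$. It need not contain $\mathcal H$ or be built from it.

## 3 Main result

All proofs are in the appendix.

**Theorem 1.** *For every integer $d\ge1200$ there is a class $\mathcal H_d$ of VC-dimension at most $d$, on a countable space, with the following property. Let $\epsilon\in(0,1)$, let $K$ be an integer with $256\le K\le2^{d/150}$, and let $\mathcal G$ be any class with*
$$\mathrm{VC}(\mathcal G)\le10^{-5}\,dK\log K .$$
*Every algorithm that EQ-learns $\mathcal H_d$ by $\mathcal G$ to error $\epsilon$ needs*
$$M\ \ge\ \frac{d}{300\log K}\left(\frac{\epsilon^{-1/(3K)}}{400}-1\right)$$
*queries. This remains true if the algorithm may also spend queries on the example oracle.*

Combined with the learner of Section 6, this determines the capacity.

**Theorem 2.** *There is a constant $C$ such that the following holds. Let $\epsilon<1/32$, $M\ge d\log^{10}(1/\epsilon)$ and $k=\log(1/\epsilon)/\log(M/d)$. If $d,k\ge C$, then*
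$$\mathrm{cap}(d,\epsilon,M)=\begin{cases}\Theta(dk\log k)&\text{if }k\le2^{d/150},\\ 2^{\Theta(d)}&\text{otherwise.}\end{cases}$$

In particular, fix $p\ge10$ and let $d\ge\max\{C,150\log\log(1/\epsilon)\}$. For small $\epsilon$, a budget of $d\log^p(1/\epsilon)$ queries requires capacity $\Theta(d\log(1/\epsilon))$.

## 4 Discussion

Equivalence queries are due to Angluin (1988). Random counterexamples were studied by Bshouty and Gavinsky (2002) and Angluin and Dohrn (2017), and more recently by Braverman et al. (2026).

The closest learning result is that of Hanneke, Livni and Moran (2021), for worst-case counterexamples. They characterize, up to polynomial factors, the cost of predicting with a prescribed class. They also show that majority votes of VC-dimension $O(d^22^d)$ suffice for a near-optimal mistake bound. Their lower bound uses a labeled set that the prescribed class cannot fit although its small subsets are realizable. Our first ingredient is a distributional form of this classical idea. The new task is to find such sets against *every* class of a given VC-dimension.

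That task is related to completing partial classifiers to total ones. Alon et al. (2022) showed that completion can make the VC-dimension infinite. Bourneuf, Kiladjian and Thomassé (2026) proved that completing large-margin classifiers forces unbounded VC-dimension. They use Ramsey theory to find a shattered set where the labels change between two prescribed regions, and our layers serve a similar purpose. Alon et al. (2026) bound the cardinality of approximate completions. We need a bound that tolerates errors and is tight relative to the VC-dimension of an underlying total class, which these results do not provide.

Chase et al. (2024) proved that embedding a class into an extremal class can increase its VC-dimension exponentially. The factor $\log K$ in Theorem 1 has the same origin as the $K\log K$ lower bound for $K$-fold unions (Eisenstat and Angluin, 2007).

**What does this say about adversarial training?** The main theorem of Głuch and Urbanke offers two outcomes: the learner finds an accurate model, or the attacker fails to sample the error set of some presented classifier. An attacker that implements the equivalence oracle excludes the second outcome. So Theorem 1 applies to their game. If the final model must come from an architecture of VC-dimension $O(d)$, the game can require $\epsilon^{-\Omega(1)}$ rounds.

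**Why should capacity matter?** Madry et al. (2018) observed that adversarial training benefits from larger networks. One explanation is that robust decision boundaries are more complicated. Our example isolates a different reason. The class $\mathcal H_d$ already contains a perfect classifier. The learner needs extra capacity because it has too little data to find an accurate member of that class.

## 5 The Capacity Lower Bound

Suppose that a labeling $\bar h$ of a finite set agrees, at each point, with a $1-\alpha$ fraction of some family of hypotheses. Draw the ground truth from this family and delete the points where it disagrees with $\bar h$. A learner with far fewer than $1/\alpha$ queries will not notice the deletion, so it has to approximate $\bar h$.

One might try to shatter a large set with such labelings. This fails: each labeling is close to a trace of $\mathcal H$, so together they shatter only $O(d)$ points. The shattered set must involve points that carry no probability mass.

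We therefore arrange points in layers $T_0,\dots,T_n$, where $n\approx2K\ln(1/\alpha)$. Negative examples come from $T_0$ and positive examples from $T_n$. Consecutive layers meet in *blocks*. Within a block, the later layer is planted on $K$ random lines and the earlier layer is the background.

A hypothesis needs only one of these lines. A classifier that separates the two layers needs a constant fraction of them, at a cost of $K\log K$ in VC-dimension. Without that capacity, the fraction of points labeled $-1$ drops by at most a factor of about 4 per layer. It is then still $\alpha^{O(K)}$ on $T_n$.

### 5.1 The Construction

Fix $d$ and $K$ as in Theorem 1, and fix $\alpha\le1/2$. Set
$$n=\lceil2K\ln(1/\alpha)\rceil,\quad\delta=4^{-n-1},\quad\kappa=2\lceil\log K\rceil,\quad b=\Big\lfloor\frac d{50\kappa}\Big\rfloor,\quad r=b\kappa .$$
Then $r$ is even, $d/100\le r\le d/50$, and $b\ge d/(300\log K)$. Let $q$ be a prime that is sufficiently large in terms of these parameters.

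**Lines.** Let $\Lambda$ be the set of non-vertical lines in $\mathbb F_q^2$. Let $Y=(\mathbb F_q^2)^K$, with uniform measure $\mu$. For $\omega=(\ell_1,\dots,\ell_K)\in\Lambda^K$ and $I\subseteq[K]$, let $\mu_{\omega,I}$ be uniform on $\{y:y_i\in\ell_i\text{ for all }i\in I\}$.

Let $\omega^0$ consist of $K$ copies of the horizontal axis. Let $\sigma_\omega$ be the permutation of $Y$ that applies $(u,v)\mapsto(u,v+a_iu+c_i)$ in coordinate $i$, where $\ell_i$ is the line $v=a_iu+c_i$. It carries $\omega^0$ to $\omega$.

For $y\in Y$, let $I(y)$ be the set of $i$ for which $y_i$ lies on the horizontal axis. Put $Y^0=\{y:I(y)=\emptyset\}$ and $Y^1=Y\setminus Y^0$.

**Definition 3 (Layers and blocks).** For $0\le t\le n$ let $T_t=(Y^1)^t\times(Y^0)^{n-t}$. The elements of $T=\bigcup_tT_t$ are called *positions*. A *block of step* $t\in[n]$ is a map $P:Y\to T$ of the form
$$P(y)=(y^{(1)},\dots,y^{(t-1)},y,y^{(t+1)},\dots,y^{(n)}),$$
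with fixed entries from $Y^1$ before place $t$ and from $Y^0$ after it.

The images of the blocks of step $t$ partition $T_{t-1}\cup T_t$. Two distinct blocks share at most one position.

**Definition 4 (Veto sets).** We assign a list $J_1,\dots,J_K$ of disjoint half-open intervals to every word over $Y^1$. The empty word gets $[0,1)$ cut into $K$ equal parts. To append a letter $y$, delete the $J_i$ with $i\in I(y)$. Then repeatedly halve the leftmost longest interval until there are $K$ intervals again, and number them from left to right. If nothing remains, all intervals are empty from then on.

For $p\in T_t$, the *veto set* $Z(p)$ is the union of the list assigned to the first $t$ entries of $p$.

**Observation 1.** The lengths within a list differ by a factor of at most 2, so each letter removes at least a $1/(2K)$ fraction of the total length. Hence:

- $Z(p)=[0,1)$ for $p\in T_0$.
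- $Z(p)$ has length at most $e^{-n/(2K)}\le\alpha$ for $p\in T_n$.
- If $J_1,\dots,J_K$ is the list assigned to the prefix of a block $P$, then $Z(P(y))=\bigcup_{i\notin I(y)}J_i$.

We next embed $T$ into a feature space in many ways.

**Lemma 1.** *There are a finite set $X_0$ and a finite family $\mathcal W$ of* placements *with the following properties. Each placement consists of an injection $W:T\to X_0$ and a tuple $\omega_{W,P}\in\Lambda^K$ for every block $P$. Define the* view *$\phi_{W,P}=W\circ P\circ\sigma_{\omega_{W,P}}^{-1}:Y\to X_0$.*

*(a) If the images of two distinct placements $W,W'$ share at least two points, then there is a block $P$ with $\phi_{W,P}=\phi_{W',P}$ and $W(T)\cap W'(T)=\phi_{W,P}(Y)$.*

*(b) For a fixed block $P$ and a uniformly random $W\in\mathcal W$, the tuple $\omega_{W,P}$ is uniform and independent of $\phi_{W,P}$.*

Thus two points determine either the whole placement or one view. Yet all the points of a view together reveal nothing about its lines.

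**Definition 5 (The class).** The feature space is $[r]\times X_0$. We call $s\in[r]$ a *copy*, and split the copies into $b$ groups of size $\kappa$. For $\mathbf W\in\mathcal W^r$ and $\theta\in[0,1)^b$, and for a copy $s$ in group $i$, put
$$h_{\mathbf W,\theta}(s,x)=+1\iff x=W_s(p)\text{ for some }p\in T\text{ with }\theta_i\notin Z(p).$$
Let $\mathcal H_{d,K,\alpha}$ consist of these functions and the constant $-1$.

### 5.2 Proof of correctness

**Lemma 2.** $\mathrm{VC}(\mathcal H_{d,K,\alpha})\le d$.

This bound holds however small $\alpha$ is, and so however many layers there are.

We say that $B\subseteq Y$ *dodges* $\omega$ if $\mu(B)\ge\delta$ and $\mu_{\omega,\{i\}}(B)\le\mu(B)/2$ for at least $K/2$ indices $i$. For $B\subseteq[\rho]\times Y$ we write $B_s=\{y:(s,y)\in B\}$.

**Lemma 3.** *For all $K\ge256$, $\rho\ge1$ and $\delta,\tau\in(0,1)$ there is $q_0$ such that the following holds for primes $q\ge q_0$. Let $\mathcal B$ be a family of subsets of $[\rho]\times Y$. Suppose that for at least a $\tau$ fraction of the tuples $(\omega_1,\dots,\omega_\rho)$, there is $B\in\mathcal B$ such that $B_s$ dodges $\omega_s$ for every $s$. Then*
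$$\mathrm{VC}(\mathcal B)\ge\rho K\log K/104 .$$

The conclusion does not weaken as $\delta$ and $\tau$ shrink. This is what lets us handle very small errors.

Given $\mathbf W$ and a classifier $g$, let $u_{s,t}$ be the fraction of $p\in T_t$ with $g(s,W_s(p))=-1$. Put
$$\mathrm{err}_s(g)=\tfrac12(1-u_{s,0})+\tfrac12u_{s,n}.$$
This is the error of $g$ in copy $s$ when $T_0$ is labeled negative and $T_n$ positive.

**Lemma 4.** *If $\mathrm{VC}(\mathcal G)\le10^{-5}dK\log K$, there is $\mathbf W$ such that every $g\in\mathcal G$ has $\mathrm{err}_s(g)\ge\delta/2$ for at least half of the copies $s$.*

The last lemma turns an approximation lower bound into a query lower bound.

**Lemma 5.** *Let $\bar{\mathcal D}$ be a distribution on a finite set $U=U_1\sqcup\dots\sqcup U_b$, and let $\bar h$ be a labeling of $U$. For each $x\in U$, let $Q(x)\subseteq[0,1)$ be a finite union of intervals of total length at most $\alpha$.*

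*For $\theta\in[0,1)^b$, let $h_\theta$ differ from $\bar h$ at $x\in U_i$ exactly when $\theta_i\in Q(x)$. Let $\mathcal D_\theta$ be $\bar{\mathcal D}$ conditioned on $\{h_\theta=\bar h\}$, which is assumed to have positive mass.*

*Suppose that every $g\in\mathcal G$ satisfies $\bar{\mathcal D}(U_i\cap\{g\ne\bar h\})\ge\eta/b$ for at least $b/3$ indices $i$, and that $\alpha(M+b)\le b/200$. Then for every algorithm with $M$ queries to the two oracles and outputs in $\mathcal G$, there is $\theta$ for which the output has risk at least $\eta/6$ under $(\mathcal D_\theta,h_\theta)$ with probability at least $3/4$.*

Theorem 1 follows from Lemmas 2, 4 and 5.

**Note.** We have not optimized the constants.

## 6 Majority Votes as a Matching Learner

The upper bound combines known tools. The learner of Głuch and Urbanke first produces a very accurate classifier $f_0$. Querying $f_0\oplus A$ then gives approximate access to labeled samples from any chosen set $A$. We use this access to run a form of boosting by majority (Freund, 1995).

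**Theorem 3.** *Let $\mathcal H$ have VC-dimension $d\ge1$, let $\epsilon<1/32$, and put $L=\log(1/\epsilon)$.*

*(a) For odd $k\le5L$, the class $\mathcal H$ can be EQ-learned by $\mathrm{Maj}_k(\mathcal H)$ to error $\epsilon$ with $O(dL^9+dL^3\epsilon^{-2/(k+1)})$ queries.*

*(b) For some $k=O(2^d)$, it can be EQ-learned by $\mathrm{Maj}_k(\mathcal H)$ to error $\epsilon$ with $O(dL^9)$ queries.*

Part (b) uses the sparsification idea of Moran and Yehudayoff (2016). The exponent in part (a) is exactly right for votes.

**Theorem 4.** *For odd $k$, $d\ge2\log(k+1)$ and $\epsilon\in(0,1)$, there is a class $\mathcal H$ of VC-dimension at most $d$ such that EQ-learning it by $\mathrm{Maj}_k(\mathcal H)$ to error $\epsilon$ needs*
$$M\ge\Big\lfloor\frac d{2\log(k+1)}\Big\rfloor\Big(\frac{\epsilon^{-2/(k+1)}}{8000}-1\Big).$$

For fixed $d$ and up to logarithmic factors, three voters therefore cost $\epsilon^{-1/2}$ queries and five voters cost $\epsilon^{-1/3}$.

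## 7 Conclusions and Open Problems

The exponential separation between samples and counterexamples cannot be achieved at the capacity of the original class. Taking a $k$-th root of the dependence on $1/\epsilon$ costs a factor $\Theta(k\log k)$ in VC-dimension, until the capacity is exponential in $d$. No output class improves on majority votes by more than a constant factor before that point.

Three questions remain:

1. Can the upper bound be attained when every presented classifier also has to lie in $\mathcal G$?
2. Does a natural class, such as halfspaces or small neural networks, exhibit the same trade-off?
3. What is the correct constant in the exponent of the saturation value $2^{\Theta(d)}$?

## A Proofs

We use the following known facts. The lower bounds need only (F1).

**(F1)** (Haussler, 1995.) Under any probability measure, a family of VC-dimension $D$ contains at most $(30/\gamma)^D$ sets whose pairwise symmetric differences have measure at least $\gamma$.

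**(F2)** (Blumer et al., 1989.) With probability $1-\xi$, every member of a class of VC-dimension $d$ that is consistent with $O((d\log(1/\alpha)+\log(1/\xi))/\alpha)$ i.i.d. realizable examples has error at most $\alpha$.

**(F3)** (Głuch and Urbanke, 2021, Theorem 2.) For $\beta<1/32$, a class of VC-dimension $d$ can be learned to risk $\beta$ with probability $5/6$ using $O(d\log^9(1/\beta))$ equivalence queries and unrestricted output.

**(F4)** (Assouad, 1983, and uniform convergence; see Moran and Yehudayoff, 2016.) For each $d$ there is an odd $k'=O(2^d)$ with the following property. From any finite list of members of a class of VC-dimension $d$, one can choose $k'$, with repetition, so that the fraction of positive votes changes by at most $1/8$ at every point.

**(F5)** (Sauer's lemma.) If $\mathrm{VC}(\mathcal H)=d$, then $\mathrm{VC}(\mathrm{Maj}_k(\mathcal H))=O(dk\log(k+1))$.

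### Proof of Lemma 1

The parity construction below is a form of the mod-2 homology cover of a graph.

Call the elements of $[|T|]$ *names*. A *draft* $w$ consists of a bijection $\pi$ from positions to names and a tuple $\omega_P\in\Lambda^K$ for every block $P$. Its *chart* at $P$ is $\pi\circ P\circ\sigma_{\omega_P}^{-1}$.

Let $\Gamma$ be the set of pairs $\gamma=(P,e)$ such that $e$ is the chart of some draft at $P$. Let $\mathcal V_\gamma$ be the set of those drafts. We say that $\gamma$ *covers* the names in $e(Y)$.

If $\gamma\ne\gamma'$ cover the same two names, then $\mathcal V_\gamma\cap\mathcal V_{\gamma'}=\emptyset$. Indeed, a common draft would give two blocks sharing two positions. The blocks would be equal, and so would their charts.

A placement is a pair $W=(w,z)$, where $w$ is a draft and $z$ assigns to each $\gamma\in\Gamma$ a subset $z_\gamma\subseteq\mathcal V_\gamma$ of even size. Its tuples $\omega_{W,P}$ are those of $w$. Writing $+$ for symmetric difference, its injection is
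$$W(p)=\Big(\pi(p),\ \ (z_\gamma)_{\gamma\text{ not covering }\pi(p)},\ \ \{w\}+\sum_{\gamma\in\Gamma}z_\gamma\Big).$$
Let $X_0$ be the set of all triples that arise.

*(a)* Suppose that $(w,z)\ne(w',z')$ share two points. These points have distinct names. The set $z_\gamma+z'_\gamma$ is empty unless $\gamma$ covers both names, so the nonempty sets among the $z_\gamma+z'_\gamma$ are pairwise disjoint. Each has even size, and comparing third components shows that their sum is $\{w\}+\{w'\}$.

If $w=w'$, all these sets are empty and the placements are equal. So $w\ne w'$, and exactly one set is nonempty. It equals $\{w,w'\}$; let $\gamma=(P,e)$ be its index. Both drafts then have chart $e$ at $P$. The two placements assign the same point to a name exactly when $\gamma$ covers that name. This proves (a).

*(b)* Condition on $w$, and let $\gamma=(P,e)$, where $e$ is its chart at $P$. The view $\phi_{W,P}$ is a function of $e$, of the $z_{\gamma'}$ with $\gamma'\ne\gamma$, and of $\{w\}+z_\gamma$. The last set is uniform among the odd subsets of $\mathcal V_\gamma$ and independent of the others. So the conditional law of the view depends on $w$ only through $e$. Since $\pi$ is uniform, $e$ is a uniform injection whatever the value of $\omega_P$. ∎

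### Proof of Lemma 2

Fix a set $S$ of $m$ points in one copy. A *trace* is the subset of $S$ that a hypothesis labels $+1$. In this copy a hypothesis is given by a placement $W$ and a number $\theta\in[0,1)$. Put $S_W=S\cap W(T)$. There are three types of placement.

**Type 1: $|S_W|\le1$.** These give at most $m+1$ traces, counting the empty one.

**Type 2: $|S_W|\ge2$ and $S_W\subseteq\phi_{W,P}(Y)$ for a block $P$.** By Lemma 1(a), two points of $S_W$ determine the pair $(P,\phi_{W,P})$. So at most $m^2$ such pairs $(P,\phi)$ occur.

Fix one, and let $J_1,\dots,J_K$ be the list of $P$. If $\theta$ lies in no $J_i$, the trace is $S\cap\phi(Y)$. If $\theta\in J_i$, Observation 1 shows that the trace is $\{\phi(y)\in S:y_i\in\ell\}$ for some line $\ell$. Lines have at most $1+m+\binom m2\le m^2$ traces on $m\ge2$ points. The set of candidate traces changes only when $\theta$ passes one of $2K$ endpoints.

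**Type 3: all other placements.** Choose two points of $S_W$. If they lie in a common view of $W$, choose a third point of $S_W$ outside that view. By Lemma 1(a), no other placement contains the chosen points. So there are at most $m^3$ placements of this type. For each, the trace changes only when $\theta$ passes one of $2Km$ endpoints.

Altogether there are at most $4Km^4$ cut points in $[0,1)$. On each half-open interval between them, at most $1+m+m^4+m^3\le(1+m)^4$ traces occur.

Now take $m$ points in the whole space, with $m_s$ in copy $s$. The copies in a group share one number $\theta_i$. Their cut points define at most $4K\prod_s(1+m_s)^4$ intervals, with the product taken over the group. The total number of traces is therefore at most
$$(4K)^b\prod_{s=1}^r(1+m_s)^8\le2^r(1+m/r)^{8r}.$$
Here we used $4K\le2^\kappa$ and the AM–GM inequality. For $m=50r$ this is less than $2^m$, because $1+8\log51<47$. Hence the VC-dimension is less than $50r\le d$. ∎

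### Proof of Lemma 3

We construct a measure under which $\mathcal B$ contains $K^{\rho K/8}$ well-separated sets, and then apply (F1). We may assume $\mathrm{VC}(\mathcal B)\le\rho K\log K$.

**Step 1: random lines are good samplers.** The heights of a uniform line above distinct abscissas are uniform and pairwise independent. So the average of a function $\mathbb F_q^2\to[0,1]$ over a uniform line has the global average as its mean, and variance at most $1/q$.

Fix $B\subseteq Y$, a set $I\subseteq[K]$, and the lines $\ell_i$ for $i\in I$. Draw the other lines of $\omega$ independently and uniformly. Restricting one coordinate at a time gives
$$\mathbb E\,\big|\mu_{\omega,[K]}(B)-\mu_{\omega,I}(B)\big|\le K/\sqrt q.\tag{1}$$

**Step 2: a common background.** For each tuple $\boldsymbol\omega=(\omega_1,\dots,\omega_\rho)$ as in the hypothesis, fix a dodging set $B(\boldsymbol\omega)\in\mathcal B$. For all other tuples put $B(\boldsymbol\omega)=\emptyset$.

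Take a maximal $\delta/(100\rho)$-separated subfamily of the dodging sets, under the uniform measure on $[\rho]\times Y$. By (F1), its size is bounded independently of $q$. Hence there are a member $A$ of this subfamily, and a set $\Omega$ of tuples of density at least $\tau'$, such that for all $\boldsymbol\omega\in\Omega$ and all $s$,
$$B(\boldsymbol\omega)_s\text{ dodges }\omega_s\qquad\text{and}\qquad\mu\big(A_s\triangle B(\boldsymbol\omega)_s\big)\le\delta/100 .$$
Here $\tau'>0$ does not depend on $q$. Put $a_s=\mu(A_s)$, so that $a_s\ge\delta$.

**Step 3: a pool of lines.** For each $(s,i)\in[\rho]\times[K]$, draw $K$ independent uniform lines $\ell_{s,i,1},\dots,\ell_{s,i,K}$. A word $v\in[K]^{[\rho]\times[K]}$ selects the lines $\ell_{s,i,v_{s,i}}$. These form a tuple $\boldsymbol\omega^v$, and we put $B^v=B(\boldsymbol\omega^v)$.

Apply Jensen's inequality once for each of the $\rho K$ coordinates, as in the box argument of Erdős (1964). This gives
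$$\mathbb P[\boldsymbol\omega^v\in\Omega\text{ for all }v]\ge(\tau')^{K^{\rho K}},$$
a positive bound independent of $q$.

For $u\in[K]^K$, let $\nu_{s,u}$ be uniform on $\prod_i\ell_{s,i,u_i}$. For all $s,u,v$, with $I=\{i:u_i=v_{s,i}\}$, we require
$$|\nu_{s,u}(A_s)-a_s|\le\frac\delta{100},\qquad\big|\nu_{s,u}(A_s\cap B^v_s)-\mu_{\omega^v_s,I}(A_s\cap B^v_s)\big|\le\frac\delta{100}.\tag{2}$$
By (1) and Markov's inequality, each requirement fails with probability at most $100K/(\delta\sqrt q)$. For the second requirement, condition on $\boldsymbol\omega^v$. This fixes $B^v$, while the lines $\ell_{s,i,u_i}$ with $i\notin I$ remain independent and uniform.

The number of requirements does not depend on $q$. So for large $q$ we can fix a pool for which (2) always holds and every $\boldsymbol\omega^v$ lies in $\Omega$.

**Step 4: a large packing.** Define a measure $\nu$ on $[\rho]\times Y$ as follows. Draw $s$ and $u$ uniformly, and then draw $y$ from $\nu_{s,u}$ conditioned on $A_s$.

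Let $v,v'$ agree in at most $\rho K/4$ places. At least $\rho K/2$ pairs $(s,i)$ satisfy $\mu_{\omega_s^v,\{i\}}(B_s^v)\le\mu(B_s^v)/2$. At least $\rho K/4$ of these also satisfy $v_{s,i}\ne v'_{s,i}$.

For each such pair, consider the event that copy $s$ is drawn, that $u_i=v_{s,i}$, and that $u_j\notin\{v_{s,j},v'_{s,j}\}$ for all $j\ne i$. These events are disjoint. Each has probability at least
$$\frac1{\rho K}\Big(1-\frac2K\Big)^{K-1}\ge\frac1{16\rho K}.$$
On this event, the set $I$ in (2) is empty for $v'$ and equals $\{i\}$ for $v$. Using Step 2, we get
$$\nu_{s,u}(A_s\cap B^{v'}_s)\ge0.98\,a_s,\qquad\nu_{s,u}(A_s\cap B^v_s)\le0.515\,a_s,\qquad\nu_{s,u}(A_s)\le1.01\,a_s .$$
So $y\in B_s^{v'}\setminus B_s^v$ with conditional probability at least $0.46$. Summing over the events gives
$$\nu(B^v\triangle B^{v'})\ge0.46/64>1/150 .$$

A word agrees in more than $\rho K/4$ places with at most $2^{\rho K}K^{3\rho K/4}$ words. Greedy selection therefore finds at least $(K^{1/4}/2)^{\rho K}\ge K^{\rho K/8}$ words that pairwise agree in at most $\rho K/4$ places. By (F1),
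$$K^{\rho K/8}\le4500^{\mathrm{VC}(\mathcal B)}\le2^{13\,\mathrm{VC}(\mathcal B)},$$
which proves the lemma. ∎

### Proof of Lemma 4

Put $\rho=r/2$ and $\tau=2^{-r}(\delta/n)^\rho$. We take the prime $q$ to be at least $5K/\delta$ and at least the $q_0$ of Lemma 3. None of these parameters depends on $q$ or $\mathcal G$.

**Small error forces dodging.** Fix $\mathbf W$, $g$ and a copy $s$ with $\mathrm{err}_s(g)<\delta/2$. Write $u_t=u_{s,t}$, so that $u_0\ge1/2$ and $u_n<\delta$. For a block $P$, put
$$B_P=\{y:g(s,W_s(P(y)))=-1\}.$$
Call $P$ *active* if $B_P$ dodges $\omega^0$. We claim that at some step more than a $\delta$ fraction of the blocks are active.

Let $\mu^0$ and $\mu^1$ be uniform on $Y^0$ and $Y^1$, and let $\bar\mu=\frac1K\sum_i\mu_{\omega^0,\{i\}}$. Since $\mu(Y^1)\le K/q$, every $B\subseteq Y$ satisfies
$$\mu(B)\ge\mu^0(B)-K/q .$$
Also, $\mu^1$ dominates $\bar\mu$ at the points with $|I(y)|=1$, and the other points have $\bar\mu$-mass at most $K/q$. Hence
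$$\mu^1(B)\ge\bar\mu(B)-K/q .$$
If $B$ does not dodge $\omega^0$, then $\bar\mu(B)\ge(\mu(B)-\delta)/4$. Combining the three inequalities, every inactive block satisfies
$$\mu^1(B_P)\ge\tfrac14\mu^0(B_P)-\tfrac\delta2 .$$
An active block trivially satisfies $\mu^1(B_P)\ge\frac14\mu^0(B_P)-\frac14$.

Averaged over the blocks of step $t$, the quantities $\mu^0(B_P)$ and $\mu^1(B_P)$ equal $u_{t-1}$ and $u_t$. If the claim were false, we would have $u_t\ge u_{t-1}/4-3\delta/4$ for every $t$. This gives $u_n\ge4^{-n}u_0-\delta\ge\delta$, a contradiction.

So if we choose a uniform step and then a uniform block of that step, the block is active with probability at least $\delta/n$.

**Dodging forces large VC-dimension.** Suppose that the lemma is false. Then every $\mathbf W$ has a classifier $g_{\mathbf W}\in\mathcal G$ with $\mathrm{err}_s<\delta/2$ in at least $\rho$ copies. Some fixed set of $\rho$ copies works for at least a $2^{-r}$ fraction of all $\mathbf W$. Rename these copies $1,\dots,\rho$.

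Draw $\mathbf W$ uniformly, and draw independent random blocks $P_1,\dots,P_\rho$ as above. With probability at least $\tau$, every $P_s$ is active for $g_{\mathbf W}$ in copy $s$. Fix blocks for which this probability, over $\mathbf W$ alone, is at least $\tau$.

Write $\phi_s=\phi_{W_s,P_s}$ and $\omega_s=\omega_{W_s,P_s}$. Applying $\sigma_{\omega_s}$ shows that $P_s$ is active exactly when $\{y:g_{\mathbf W}(s,\phi_s(y))=-1\}$ dodges $\omega_s$.

By Lemma 1(b), the tuple $(\omega_1,\dots,\omega_\rho)$ is uniform and independent of $(\phi_1,\dots,\phi_\rho)$. Fix values of the views for which the conditional probability is still at least $\tau$. The family
$$\mathcal B=\big\{\{(s,y):g(s,\phi_s(y))=-1\}:g\in\mathcal G\big\}$$
then satisfies the hypothesis of Lemma 3. The views are injective and $\rho\ge d/200$, so
$$\mathrm{VC}(\mathcal G)\ge\mathrm{VC}(\mathcal B)\ge\frac{dK\log K}{20800}.$$
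This contradicts the assumption on $\mathcal G$. ∎

### Proof of Lemma 5

Draw $\theta$ uniformly. Call $x\in U_i$ *deleted* if $\theta_i\in Q(x)$. We simulate the oracles while gradually revealing coordinates of $\theta$.

On a query $f$, let $E$ be the set of points of positive $\bar{\mathcal D}$-mass that satisfy $f\ne\bar h$ and are not deleted by a revealed coordinate. If $E$ is empty, answer YES. Otherwise draw $x$ from $\bar{\mathcal D}$ conditioned on $E$, say with $x\in U_i$.

- If $\theta_i$ is already revealed, return $x$.
- Otherwise *test* whether $\theta_i\in Q(x)$. If not, return $x$. If so, reveal $\theta_i$ and process the query again.

For each fixed $\theta$ this is rejection sampling from the true error set, so the answers have the correct law. Example queries are simulated in the same way, without the condition $f\ne\bar h$. At most $M+b$ tests are made.

Let $F_i$ be the union of the sets tested against $\theta_i$. Given the history of the simulation and the algorithm's coins, the unrevealed coordinates are independent and uniform on the sets $[0,1)\setminus F_i$.

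Call $i$ *spoiled* if $\theta_i$ is revealed or $F_i$ has length more than $1/2$. A test of an unspoiled index reveals it with probability at most $2\alpha$. At most $2\alpha(M+b)$ of the sets $F_i$ reach length more than $1/2$. So the expected number of spoiled indices at the end is at most $4\alpha(M+b)$.

Let $g$ be the output, which is determined by the history and the coins. Let $\xi_i$ be the deleted fraction of the $\bar{\mathcal D}$-mass of $U_i\cap\{g\ne\bar h\}$, with $\xi_i=0$ if this mass is zero. For an unspoiled index, the conditional expectation of $\xi_i$ is at most $2\alpha$. Therefore
$$\mathbb E\sum_i\xi_i\le4\alpha(M+b)+2\alpha b\le0.03\,b .$$
By Markov's inequality, $\sum_i\xi_i\le b/6$ with probability at least $0.82$. In that case the undeleted errors have $\bar{\mathcal D}$-mass at least $(\eta/b)(b/3-b/6)=\eta/6$. Conditioning on the undeleted points only increases this mass. Averaging over $\theta$ completes the proof. ∎

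### Proof of Theorem 1

Take the disjoint union of the feature spaces for all admissible $K$ and all $\alpha\in\{1/2,1/4,\dots\}$. Extend each member of each $\mathcal H_{d,K,\alpha}$ by $-1$, and let $\mathcal H_d$ be the union of these classes. A shattered set lies in one component, because some hypothesis labels all of it $+1$. Lemma 2 therefore gives $\mathrm{VC}(\mathcal H_d)\le d$.

The claimed bound is trivial unless $\epsilon^{1/(3K)}<1/400$. In that case choose a power $\alpha$ of $1/2$ with
$$\epsilon^{1/(3K)}\le\alpha<2\epsilon^{1/(3K)}.$$
Restrict $\mathcal G$ to the component for $(K,\alpha)$, and take $\mathbf W$ from Lemma 4.

Define $\bar{\mathcal D}$ by choosing a uniform copy $s$, then one of $T_0,T_n$ with a fair coin, and then a uniform position $p$ in that layer. The resulting point is $(s,W_s(p))$. Let $U_i$ be the part of the support in group $i$.

- For $p\in T_0$, put $\bar h=-1$ and $Q=\emptyset$.
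- For $p\in T_n$, put $\bar h=+1$ and $Q=Z(p)$.

By Observation 1, the sets $Q$ have length at most $\alpha$, and the function $h_\theta$ of Lemma 5 is the restriction of $h_{\mathbf W,\theta}$. The points from $T_0$ are never deleted.

Every $g\in\mathcal G$ has error at least $\delta/2$ in at least half of the copies. So in at least a third of the groups, at least a quarter of the copies have such an error. Lemma 5 therefore applies with $\eta=\delta/8$.

If $\alpha(M+b)\le b/200$, then on some instance the risk is, with probability at least $3/4$, at least
$$\frac\delta{48}=\frac{4^{-n}}{192}\ge\frac{\alpha^{2.78K}}{768}>\alpha^{3K}\ge\epsilon .$$
A successful learner must therefore have $M>b\big(\frac1{200\alpha}-1\big)$. The bounds on $b$ and $\alpha$ give the theorem. ∎

### Proof of Theorem 3

We describe a procedure with parameters $k\le5L$ and $\alpha$. Use (F3) to obtain $f_0$ with risk at most $\beta=2^{-k-2}\epsilon$. This takes $O(dL^9)$ queries.

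Suppose that $h_1,\dots,h_t$ have been chosen, where $0\le t<k$. Let $A_{t,i}$ be the set of points where at least $i$ of them differ from $f_0$. For each $0\le i\le t$, query $f_0\oplus A_{t,i}$ a total of $O((d\log(1/\alpha)+\log k)/\alpha)$ times. Each counterexample has the label opposite to the query's prediction. Choose $h_{t+1}\in\mathcal H$ consistent with all these examples.

By (F2) and a union bound, with probability $5/6$ each $h_{t+1}$ has conditional error at most $\alpha$ on each of the corresponding error sets. Sets of mass zero need no guarantee. The error set of $f_0\oplus A$ is $A\triangle\{f_0\ne h\}$. Hence, for each $A=A_{t,i}$,
$$\mathcal D(A\cap\{h_{t+1}\ne f_0\})\le\beta+\alpha(\mathcal D(A)+\beta)\le\alpha\mathcal D(A)+2\beta .$$
Put $p_{t,i}=\mathcal D(A_{t,i})$. Then $p_{t+1,i}\le p_{t,i}+\alpha p_{t,i-1}+2\beta$ for $i\ge1$, and induction gives
$$p_{t,i}\le\binom ti\alpha^i+2(2^t-1)\beta .$$
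So any classifier that agrees with $f_0$ outside $A_{k,i}$ has risk at most $2^k\alpha^i+\epsilon/2$.

*(a)* Take $\alpha=\epsilon^{2/(k+1)}/4$ and $i=(k+1)/2$. Then $2^k\alpha^i=\epsilon/2$, and the majority of $h_1,\dots,h_k$ agrees with $f_0$ outside $A_{k,i}$. The at most $k^2$ batches use $O(dL^3\epsilon^{-2/(k+1)})$ queries in total.

*(b)* Take $k=\lceil L\rceil+1$, $\alpha=1/256$ and $i=\lceil k/4\rceil$. Then $2^k\alpha^i\le2^{-k}\le\epsilon/2$. Outside $A_{k,i}$, fewer than a quarter of the voters differ from $f_0$. The majority of the $O(2^d)$ voters given by (F4) therefore agrees with $f_0$ there. ∎

### Proof of Theorem 2

Put $L=\log(1/\epsilon)$ and $m=M/d$. Then $\epsilon=m^{-k}$, $C\le k\le L$ and $m\ge L^{10}$.

For the lower bound, take $K=\lfloor\min\{k,2^{d/150}\}/6\rfloor$. This is admissible in Theorem 1 when $C$ is large. Since $\epsilon^{-1/(3K)}\ge m^2$ and $K\le m$, the query bound of Theorem 1 is at least
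$$\frac{d\,(m^2/400-1)}{300\log m}>M .$$
Hence $\mathrm{cap}(d,\epsilon,M)>10^{-5}dK\log K$, which gives the lower bound in both cases.

For the upper bound, let $k'$ be the least odd integer that is at least $4k$. Then $k'\le5L$ and $\epsilon^{-2/(k'+1)}\le\sqrt m$. Theorem 3(a) uses $O(dm^{0.9})$ queries, which is at most $M$ when $C$ is large. By (F5), its output class has VC-dimension $O(dk\log k)$. In the same way, Theorem 3(b) gives the bound $O(d^22^d)$. ∎

### Proof of Theorem 4

Put $l=(k+1)/2$ and $b=\lfloor d/(2\log(2l))\rfloor$. We may assume $\epsilon^{-1/l}>8000$. Let $N=\lfloor l\epsilon^{-1/l}/20\rfloor$ and $\alpha=l/N$, so that $20\epsilon^{1/l}\le\alpha\le40\epsilon^{1/l}$.

In Lemma 5, let each $U_i$ be a copy of the set of $l$-element subsets of $[N]$. Let $\bar{\mathcal D}$ be uniform, let $\bar h\equiv+1$, and let $Q(x)=\bigcup_{j\in x}[\frac{j-1}N,\frac jN)$. Take $\mathcal H=\{h_\theta\}$. On each $U_i$, a hypothesis chooses one index $j$ and is negative exactly on the sets containing $j$.

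On $m$ points of one $U_i$ there are at most $ml+1$ traces. Shattering requires $2^m\le ml+1$, which implies $m\le2\log(2l)$. Hence $\mathrm{VC}(\mathcal H)\le d$.

Consider any vote of $k$ hypotheses. In each $U_i$, some point contains the indices chosen by the first $l$ voters, and the vote is $-1$ at that point. So Lemma 5 applies with $\eta=\binom Nl^{-1}\ge(\alpha/e)^l>6\epsilon$. A successful learner therefore has
$$M>b\Big(\frac1{200\alpha}-1\Big)\ge b\Big(\frac{\epsilon^{-1/l}}{8000}-1\Big).\qquad∎$$
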